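# The Price of an Unknown Convergence Rate for Private Nonparametric Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Private subsampling turns a differentially private estimator into a confidence interval (CI), provided that its convergence rate $\tau_n$ is known. We determine the worst-case cost of removing this assumption.

Given any sequence $w_n\to0$, we construct a statistic that is asymptotically normal throughout a model and can be released under pure differential privacy with negligible error. Every asymptotically valid CI at a confidence level above $1/2$, private or not, has width at least $w_n$ with constant probability, for some distribution in the model and infinitely many $n$. At those sample sizes, private subsampling with the known rate has width $O_p(n^{-1/2})$. The loss persists when the benchmark is the estimator's error on $n-o(n)$ records.

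Against the error on $(1-\gamma)n$ records, for small fixed $\gamma$, the optimal worst-case loss for normal limits is a factor $\Theta(\gamma^{-1/2})$. It is attained by a conservative, black-box private algorithm that makes $e^{O(1/\gamma)}$ large calls to the estimator and is valid for every continuous limiting distribution. The rates in our lower bounds are step functions.

## 1 Introduction and related work

A confidence interval (CI) should contain its target with a prescribed probability, and should be little wider than the error of the available estimator. Subsampling [13] achieves both goals when the error, multiplied by a known sequence $\tau_n$, has a continuous limiting distribution. It learns that distribution from small subsets of the data, and uses $\tau_n$ to transfer what it learned to the full sample.

**Differential privacy.** Shoham, Shenfeld, Velner-Harris and Ligett [16] show that this method is compatible with differential privacy (DP). Their algorithm, `PrivSub`, accepts any private estimator whose perturbation is $o_p(1/\tau_n)$, and any known nondecreasing rate. They suggest that the rate could be estimated, and list data-driven rate estimation as an open direction. Pandey, Sarkar, Loh and Mukherjee [12] reduce the privacy cost of resampling for estimators of small global or smooth sensitivity. Their method also uses the rate.

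**Unknown rates.** Bertail, Politis and Romano [2] estimate rates of a prescribed form, and Dong, Otsu and Taylor [4] treat rates with logarithmic factors. Sherman and Carlstein [15] also study intervals under unknown rates. The HulC of Kuchibhotla, Balakrishnan and Wasserman [8] avoids the rate by evaluating the estimator on roughly $\log_2(2/\alpha)$ or more disjoint batches, so its width is governed by the error on one batch. Jackknife methods can keep most of the data in each evaluation, but their guarantees rely on regularity such as approximate linearity [14].

On the negative side, Low [9] and Cai and Low [3] show that CIs with uniform coverage often cannot match adaptive estimators. The obstacle there is bias. Luo and Barber [10] prove that black-box tests of an algorithm's risk have little power unless the data are many times larger than the training set. Our lower bounds differ from both: the estimator has a centered normal limit under every distribution, coverage is required only pointwise, and the procedure may know the estimator and the model completely.

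**Our approach.** We ask how closely a CI on $n$ records can match the error of the estimator on $m=\lfloor(1-\gamma)n\rfloor$ records.

Our lower bounds start from the problem of estimating the sign of a product of many means. When all the means are large, the estimated sign is almost always correct. When one mean is zero, the estimated sign is a fair coin. At a suitable dimension the data cannot distinguish these two situations, so the estimator is accurate but its accuracy cannot be certified.

For the upper bound, Algorithm 1 measures the range of the estimator over heavily overlapping subsets. Reverse hypercontractivity shows that this range is rarely much smaller than the sampling error. The multiplier applied to the range is calibrated on small blocks, in the spirit of the adaptive HulC [8].

> **Algorithm 1 (`PrivRange`).**
> **Input:** a dataset $\boldsymbol\omega$ of size $n$, a mechanism $\mathcal M$, $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$.
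>
> 1. Set $\beta=\alpha/8$, $m=\lfloor(1-\gamma)n\rfloor$ and $T=\lceil4\beta^{-8/\gamma}\log(1/\beta)\rceil$.
> 2. Draw independent uniform $m$-subsets $I_1,\dots,I_T$ of $[n]$. Compute $Z_i=\mathcal M(\boldsymbol\omega(I_i))$ and $R=\max_iZ_i-\min_iZ_i$.
> 3. For each $\ell\le n^{1/4}$ and $j\le\sqrt n/2$, run $\mathcal M$ on two blocks of size $\ell$, obtaining $W_{\ell j}$ and $W'_{\ell j}$. All blocks in this step are disjoint.
> 4. Let $A_\ell$ be the empirical $(1-\beta)$-quantile of $(|W_{\ell j}-Z_1|)_j$. Let $B_\ell$ be the empirical $\beta^2$-quantile of $(|W_{\ell j}-W'_{\ell j}|)_j$.
> 5. Take the largest $\ell$ with $B_\ell>\sqrt R$ and return $Z_1\pm2RA_\ell/B_\ell$. If there is none, return $\mathbb R$.

**Contributions.** For a fixed confidence level above $1/2$, we prove three results.

- When $\gamma=\gamma_n\to0$, the rate cannot be dispensed with. Along a subsequence, valid CIs can be forced to shrink arbitrarily slowly while $\tau_m\asymp\sqrt n$ (Theorem 4.1). Consequently, rates between $1$ and $\sqrt n$ cannot in general be estimated within a factor $n^c$ for any $c<1/4$ (Corollary 4.2).
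- For fixed $\gamma$, `PrivRange` is private and valid, with width $O_p(1/\tau_m)$, whenever the private estimator has a continuous limit (Theorems 3.1 and 3.3). For a standard normal limit, the constant is $O(\gamma^{-1/2})$.
- The factor $\gamma^{-1/2}$ is optimal, even for non-private procedures (Theorem 4.3).

Both counterexamples satisfy the distributional and privacy hypotheses of [16]. The only thing withheld from the procedure is the rate.

## 2 Preliminaries and notation

A dataset $\boldsymbol\omega\in\Omega^n$ consists of independent records with law $P$, and $\boldsymbol\omega(I)$ is its restriction to $I\subseteq[n]$. We write $\Phi$ and $\varphi$ for the standard normal CDF and density, $\mathrm{TV}$ for total variation distance, and $|C|$ for the width of an interval.

**Definition 2.1 (Asymptotic validity).** A sequence of possibly randomized intervals $C_n$ is *asymptotically valid* on a family $\mathcal P$ if $\liminf_n\mathbb P(\theta^*(P)\in C_n)\ge1-\alpha$ for each $P\in\mathcal P$.

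### 2.1 Subsampling

A possibly randomized estimator $\mathcal M$ has *rate* $\tau_n$ and *limiting distribution* $U$ under $P$ if $\tau_n$ is nondecreasing, $\tau_n\to\infty$, and
$$\tau_n(\mathcal M(\boldsymbol\omega)-\theta^*)\xrightarrow{d}U.$$
The target, the rate and the limit may all depend on $P$. Following [16], $\mathcal M$ is *$\tau_n$-consistent* for a statistic $\theta$ if $\tau_n(\mathcal M(\boldsymbol\omega)-\theta(\boldsymbol\omega))\xrightarrow{p}0$.

### 2.2 Differential privacy

A mechanism is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(\boldsymbol\omega)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\boldsymbol\omega')\in E)+\delta$ for every event $E$ and all datasets that differ in one record. We write $\varepsilon$-DP when $\delta=0$. We use three standard facts [5, 6]: privacy parameters add under composition; post-processing preserves them; and Laplace noise of scale $\Delta/\varepsilon$ makes a vector of $\ell_1$-sensitivity $\Delta$ $\varepsilon$-DP.

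Our lower bounds hold within the following favorable class.

**Definition 2.2 (Privately normal problem).** A *privately normal problem* is a family $\mathcal P$ and a bounded symmetric statistic $\theta$ with two properties.

1. Under each $P\in\mathcal P$, $\theta$ has limiting distribution $\Phi$, at a rate satisfying $1\le\tau_n\le\sqrt n$.
2. A single mechanism, which is $n^{-1/4}$-DP on datasets of size $n$, is $\tau_n$-consistent for $\theta$ under every $P\in\mathcal P$.

If `PrivSub` is given the rate of such a problem, its coverage tends to $1-\alpha$ and its width is $(2\Phi^{-1}(1-\alpha/2)+o_p(1))/\tau_n$ [16, Theorem 3.3 and Corollary 3.4]. Its total privacy loss tends to zero if the number of subsamples grows slowly enough.

## 3 Privacy and accuracy of `PrivRange`

**Privacy.** The number of calls that involve any one record does not grow with $n$.

**Theorem 3.1.** If $\mathcal M$ is $(\varepsilon_0,\delta_0)$-DP at every sample size, then `PrivRange` is $((T+1)\varepsilon_0,(T+1)\delta_0)$-DP.

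*Proof.* The subsets and blocks are chosen independently of the data. A record enters at most $T$ calls in Step 2 and at most one in Step 3. The other steps are post-processing. ∎

**Validity and width.** The main tool is a finite-sample statement that assumes nothing about the estimator.

**Theorem 3.2.** Let $\mathcal M$ be any real-valued, possibly randomized estimator, and let $P$ be any distribution. If $n\ge(6/\gamma)\log(4\beta^{-8/\gamma})$, there is a nonrandom $z$ such that
$$\mathbb P\big(\min_iZ_i\le z\le\max_iZ_i\big)\ge1-4\beta.$$
Consequently, $\mathbb P(R\le r)\le4\beta+\sup_y\mathbb P(|Z_1-y|\le r)$ for every $r\ge0$.

The point $z$ need not be the target. It is enough that the range contains both a fixed point and a draw from the sampling distribution.

**Theorem 3.3.** Suppose that $\mathcal M$ has a continuous limiting distribution $U$ under $P$, at some rate $\tau_n$. Then the output $C_n$ of `PrivRange` is asymptotically valid. There is $K=K(U,\alpha)$ such that, for $\xi\sim U$ and every $x>0$,
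$$\limsup_n\mathbb P(\tau_m|C_n|>Kx)\le T\,\mathbb P(|\xi|>x).$$
In particular, if $U=\Phi$, there is $K_\alpha$ such that for every $\zeta\in(0,1)$,
$$\limsup_n\mathbb P\left(|C_n|>\frac{K_\alpha\sqrt{\gamma^{-1}+\log(1/\zeta)}}{\tau_m}\right)\le\zeta.$$

The hypothesis concerns the private estimator itself, so its noise need not be negligible. Both proofs appear in Appendix A.

On a privately normal problem, these guarantees hold at any fixed total budget $\varepsilon$. It suffices to replace the mechanism by a constant at the finitely many sample sizes where its privacy parameter exceeds $\varepsilon/(T+1)$.

## 4 Lower bounds

Fix $\alpha\in(0,1/2)$ and $p\in(0,1-2\alpha)$. The procedures in this section need not be private. They may depend on $\mathcal P$ and $\theta$ in any way.

**Theorem 4.1.** Let $\gamma_n\in[0,1/2]$ and $w_n>0$ both tend to zero. There is a privately normal problem with the following property. For every asymptotically valid $C_n$, there are $P\in\mathcal P$ and infinitely many $n$ such that
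$$\tau_{\lfloor(1-\gamma_n)n\rfloor}=\tau_n\ge\tfrac12\sqrt n\qquad\text{and}\qquad\mathbb P(|C_n|\ge w_n)\ge p.$$

**Corollary 4.2.** There is a privately normal problem on which, for any $c<1/4$, no estimator $\hat\tau_n$ satisfies $\mathbb P(n^{-c}\le\hat\tau_n/\tau_n\le n^c)\to1$ under every $P\in\mathcal P$.

*Proof.* Take $\gamma_n=0$ and $w_n=1/\log(n+1)$. Given such an estimator, the interval $\theta(\boldsymbol\omega)\pm n^c\log n/\hat\tau_n$ has coverage tending to one. Its width is at most $2n^{2c}\log n/\tau_n$ with probability tending to one. This contradicts Theorem 4.1. ∎

The exponent is sharp, because the guess $\hat\tau_n=n^{1/4}$ attains $c=1/4$ without looking at the data.

**Theorem 4.3.** There are $c,\gamma_0>0$, depending only on $\alpha$ and $p$, such that for each $\gamma\in(0,\gamma_0]$ some privately normal problem has the following property. For every asymptotically valid $C_n$, there are $P\in\mathcal P$ and infinitely many $n$ such that
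$$\mathbb P\left(|C_n|\ge\frac{c\,\gamma^{-1/2}}{\tau_{\lfloor(1-\gamma)n\rfloor}}\right)\ge p.$$

The proofs, also in Appendix A, have three stages.

First, we encode the binary digits of a target as signs of products of Gaussian means. A digit can be read from $m$ records with error probability $e^{-\Theta(1/\gamma)}$, while $n$ records do not reveal whether the reading is pure noise. A normal tail permits this error probability at $\Theta(\gamma^{-1/2})$ standard deviations, which explains the exponent.

Second, we correct the error law so that it is normal whether or not the digits are readable. Otherwise the shape of the limit, which subsampling can learn, would reveal the answer.

Third, we place one such experiment at each of infinitely many sample sizes. This produces a single hard distribution for each procedure.

## 5 Discussion

At the generality of [16], knowledge of the rate cannot be replaced by an estimate. The attainable benchmark without it is the estimator's error on a fixed fraction of the data. That fraction may be arbitrarily close to one, and Theorems 3.3 and 4.3 give its price up to constants.

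Our statistics are built for the purpose, and their rates have large jumps. Some irregularity of this kind is necessary for an unbounded loss. If $\tau_n/\tau_{\lfloor(1-\gamma)n\rfloor}$ is bounded, as it is for regularly varying rates, then `PrivRange` has width $O_p(1/\tau_n)$.

`PrivRange` serves to show that the lower bound is sharp. Its constants are impractical, and its coverage may exceed $1-\alpha$. We leave open whether the optimal width is compatible with exact asymptotic coverage, and how many calls to the private estimator it requires.

## References

1. A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
2. P. Bertail, D. Politis and J. Romano. On subsampling estimators with unknown rate of convergence. *JASA*, 1999.
3. T. Cai and M. Low. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 2004.
4. H. Dong, T. Otsu and L. Taylor. Inference in the presence of unknown rates. *Econometric Reviews*, doi:10.1080/07474938.2024.2434189.
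5. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
6. C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
7. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
8. A. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: confidence regions from convex hulls. *JRSS B*, 2024.
9. M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 1997.
10. Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
11. E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *GAFA*, 2013. arXiv:1108.1210.
12. S. Pandey, P. Sarkar, P.-L. Loh and D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460.
13. D. Politis, J. Romano and M. Wolf. *Subsampling*. Springer, 1999.
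14. J. Shao and C. F. J. Wu. A general theory for jackknife variance estimation. *Annals of Statistics*, 1989.
15. M. Sherman and E. Carlstein. Confidence intervals based on estimators with unknown rates of convergence. *Computational Statistics & Data Analysis*, 2004.
16. T. Shoham, M. Shenfeld, N. Velner-Harris and K. Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303.

## Appendix A Complementary claims and missing proofs

### A.1 Proof of Theorem 3.2

**Lemma A.1 (Mossel, Oleszkiewicz and Sen [11]).** Obtain $\boldsymbol\omega'$ from $\boldsymbol\omega\sim P^n$ by independently replacing each record, with probability $q$, by a fresh draw from $P$. If $P^n(E)\ge\beta$ and $P^n(E')\ge\beta$, then
$$\mathbb P(\boldsymbol\omega\in E,\ \boldsymbol\omega'\in E')\ge\beta^{4/q}.$$

For finite $\Omega$, this follows from their Theorem 1.14, with $e^{-t}=1-q$ and the constant $C=4$ from their Corollary 1.9. For general $\Omega$, approximate $E$ and $E'$ by finite unions of measurable rectangles, which depend on a finite partition of $\Omega$.

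*Proof of Theorem 3.2.* Put $\eta=\beta^{8/\gamma}/4$. Let $\operatorname{lo}(\boldsymbol\omega)$ and $\operatorname{hi}(\boldsymbol\omega)$ be the $\eta$- and $(1-\eta)$-quantiles of $Z_1$ given $\boldsymbol\omega$.

Form $\boldsymbol\omega'$ with $q=\gamma/2$. By Chernoff's bound, at least $m$ records are retained except with probability $e^{-\gamma n/6}\le\eta$. On that event, choose a uniform $m$-subset $I$ of the retained indices and run $\mathcal M$ once on $\boldsymbol\omega(I)=\boldsymbol\omega'(I)$, obtaining $Z$. Conditionally on the event, both $(\boldsymbol\omega,Z)$ and $(\boldsymbol\omega',Z)$ have the law of $(\boldsymbol\omega,Z_1)$.

If $\operatorname{hi}(\boldsymbol\omega)<\operatorname{lo}(\boldsymbol\omega')$, then $Z>\operatorname{hi}(\boldsymbol\omega)$ or $Z<\operatorname{lo}(\boldsymbol\omega')$. Therefore
$$\mathbb P\big(\operatorname{hi}(\boldsymbol\omega)<\operatorname{lo}(\boldsymbol\omega')\big)\le3\eta<\beta^{8/\gamma}.\tag{1}$$

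Let $z$ be the $\beta$-quantile of $\operatorname{hi}$, so that $\mathbb P(\operatorname{hi}<z)\le\beta\le\mathbb P(\operatorname{hi}\le z)$. Lemma A.1 and (1) force $\mathbb P(\operatorname{lo}>z)<\beta$. Hence $\operatorname{lo}\le z\le\operatorname{hi}$ with probability at least $1-2\beta$.

Given the data, the $Z_i$ are independent. Each of the events $\min_iZ_i>\operatorname{lo}$ and $\max_iZ_i<\operatorname{hi}$ thus has probability at most $(1-\eta)^T\le\beta$. This proves the first claim. The second follows because $R\ge|Z_1-z|$ whenever the range contains $z$. ∎

### A.2 Proof of Theorem 3.3

Let $\xi,\xi'$ be independent with law $U$. By continuity, there are positive $a_1,a_2,b_1,b_2$ with
$$\mathbb P(|\xi|>a_1)=2\beta,\qquad\mathbb P(|\xi|>a_2)=\beta/2,$$
$$\mathbb P(|\xi-\xi'|\le b_1)=\beta^2/2,\qquad\mathbb P(|\xi-\xi'|\le b_2)=4\beta^2.$$

**Calibration.** Define $A^\circ_\ell$ like $A_\ell$, with $\theta^*$ in place of $Z_1$. Then $|A_\ell-A^\circ_\ell|\le|Z_1-\theta^*|$.

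Fix $\ell_0$ so that, for all $\ell\ge\ell_0$, the four probabilities above change by at most $\beta^2/4$ when $U$ is replaced by the law of the normalized error on $\ell$ records. By Hoeffding's inequality and a union bound, with probability tending to one,
$$a_1\le\tau_\ell A^\circ_\ell\le a_2,\qquad b_1\le\tau_\ell B_\ell\le b_2\qquad\text{for all }\ell_0\le\ell\le n^{1/4}.$$

Since $T$ is fixed, $R\le2\max_i|Z_i-\theta^*|=O_p(1/\tau_m)$. Thus $B_{\ell_0}>\sqrt R$ with probability tending to one, and then the selected $\ell$ is at least $\ell_0$. For the selected $\ell$, replacing $A_\ell$ by $A^\circ_\ell$ changes the half-width by at most $2|Z_1-\theta^*|\sqrt R=o_p(1/\tau_m)$. It follows that
$$\frac{2a_1}{b_2}\tau_mR-o_p(1)\le\frac{\tau_m|C_n|}2\le\frac{2a_2}{b_1}\tau_mR+o_p(1).\tag{2}$$

**Coverage.** If $Z'$ is an independent copy of $Z_1$, then
$$\sup_y\mathbb P(\tau_m|Z_1-y|\le b_2/2)^2\le\mathbb P(\tau_m|Z_1-Z'|\le b_2)\to4\beta^2.$$
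Theorem 3.2 gives $\mathbb P(\tau_mR\le b_2/2)\le6\beta+o(1)$. Outside this event, the normalized half-width is at least $a_1-o_p(1)$ by (2). Miscoverage is therefore at most $6\beta+2\beta+o(1)=\alpha+o(1)$.

**Width.** By (2), $\tau_m|C_n|\le K\max_i\tau_m|Z_i-\theta^*|+o_p(1)$ with $K=8a_2/b_1$. A union bound gives the general claim. For $U=\Phi$, take $x=\sqrt{2\log(T/\zeta)}$ and use $\log T=O_\alpha(1/\gamma)$. ∎

### A.3 Two Gaussian building blocks

For a prior $\pi$ on mean vectors and $\rho>0$, write $\pi[\rho]=\int N(\rho\mu,I)\,d\pi(\mu)$. The estimator will effectively observe $\rho=1$, and the CI will observe $\rho^2=n/m$. We use $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

The first lemma is the standard truncated second-moment bound for a planted coordinate (see [7]).

**Lemma A.2.** Let $f_0>0$ and $f_1$ be densities, and put $\Lambda=f_1/f_0$. Draw $D$ independent coordinates, a uniformly chosen one from $f_1$ and the others from $f_0$, and call their law $Q$. For every $K>0$,
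$$\mathrm{TV}(Q,f_0^{\otimes D})\le\mathbb P_{f_1}(\Lambda>K)+\tfrac12\sqrt{K/D}.$$

*Proof.* Twice the distance equals $\mathbb E_{f_0}|D^{-1}\sum_i\Lambda(X_i)-1|$. Split $\Lambda$ into $\Lambda\mathbf 1\{\Lambda\le K\}$ and $\Lambda\mathbf 1\{\Lambda>K\}$, and center both parts. The first has variance at most $K$, so it contributes at most $\sqrt{K/D}$. The second contributes at most $2\mathbb P_{f_1}(\Lambda>K)$. ∎

Let $\operatorname{par}(x)\in\{0,1\}$ be the parity of the number of negative coordinates of $x$.

**Lemma A.3 (Parity block).** Let $u>0$ and $\gamma\in(0,1/2]$, and put $e_u=\exp(-u^2/(8\gamma))$. There are $h>0$ and $D$ with the following properties. Let $\pi^1$ be uniform on $\{\pm h\}^D$, and obtain $\pi^0$ from it by setting one uniformly chosen coordinate to zero. Let $G\sim N(\mu,I)$.

1. For each $\mu$ in the support of $\pi^0$, $\operatorname{par}(G)$ is uniform.
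2. For each $\mu$ in the support of $\pi^1$, the probability that $\operatorname{par}(G)\ne\operatorname{par}(\mu)$ is at most $e_u$. It does not depend on $\mu$.
3. If $1\le\rho^2\le1+2\gamma$, then $\mathrm{TV}(\pi^0[\rho],\pi^1[\rho])\le u+\sqrt{e_u}$.

*Proof.* Set $h=u/(2\gamma)$ and $D=\lceil e_ue^{h^2/2}\rceil$. The number inside the ceiling is at least one, so $D\Phi(-h)\le e_u$. A union bound and symmetry give (2). The zero coordinate gives (1).

For (3), apply Lemma A.2 with $f_1=\varphi$ and with $f_0$ the equal mixture of $N(\pm\rho h,1)$. For $|x|\ge u$,
$$\Lambda(x)=\frac{e^{\rho^2h^2/2}}{\cosh(\rho hx)}\le2e^{h^2/2+\gamma h^2-hu}=2e_u^2e^{h^2/2}=:K.$$
Now $K/D\le2e_u$ and $\mathbb P_{f_1}(|X|<u)\le u$. ∎

The next block occasionally reveals a label, and very rarely reports a wrong one.

**Lemma A.4 (Hint block).** Take $N\ge2$ labels, $z>0$ and $\gamma\in(0,1/2]$ with $Ne^{-z^2/(32\gamma)}\le1/2$. There are finitely supported priors $\pi_\lambda$, one for each label, and a read-out that is locally constant almost everywhere and returns a label or $\bot$, with the following properties.

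1. There are $q\ge\Phi(-z)/2$ and $q'\le e^{-z^2/(32\gamma)}$ such that, under $N(\mu,I)$ for any $\mu$ in the support of $\pi_\lambda$, the read-out is $\lambda$ with probability $q$ and is each other label with probability $q'$.
2. If $1\le\rho^2\le1+2\gamma$, then for all labels $\lambda,\lambda'$,
$$\mathrm{TV}(\pi_\lambda[\rho],\pi_{\lambda'}[\rho])\le2\Phi(-z/4)+e^{-z^2/64}.$$

*Proof.* Set $h=z/(8\gamma)$ and $D=\lceil e^{h^2/2+3hz/4}\rceil$. Use a group of $D$ coordinates for each label. Under $\pi_\lambda$, a uniformly chosen coordinate of group $\lambda$ has mean $h$, and all other means are zero. A group *fires* if one of its coordinates exceeds $h+z$. Return the label of the unique firing group if there is one, and $\bot$ otherwise.

A group with zero means fires with probability at most $D\Phi(-h-z)\le e^{-hz/4}=e^{-z^2/(32\gamma)}$. Group $\lambda$ fires with probability at least $\Phi(-z)$. Independence and symmetry give (1).

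For (2), compare each mixture with $N(0,I)$ by Lemma A.2. If $x\le\rho h+z/4$, then
$$\Lambda(x)=e^{\rho hx-\rho^2h^2/2}\le e^{h^2/2+\gamma h^2+hz/2}=:K.$$
Here $K/D\le e^{-hz/8}\le e^{-z^2/32}$. Each distance to $N(0,I)$ is therefore at most $\Phi(-z/4)+\frac12e^{-z^2/64}$. ∎

### A.4 Confusable experiments with normal errors

**Definition A.5.** An *experiment* consists of a finite set $H\subset\mathbb R^d$ partitioned into *slow* and *fast* vectors, priors $\pi^0$ and $\pi^1$ on these two parts, and a target $t:H\to\mathbb R$ that vanishes on slow vectors. It is *$(\gamma,\kappa)$-confusable* if
$$\pi^1(|t|<\kappa/2)\le\kappa\qquad\text{and}\qquad\mathrm{TV}(\pi^0[\rho],\pi^1[\rho])\le\kappa\ \text{ for }1\le\rho^2\le1+2\gamma.$$

For $\sigma\in(0,1]$, a function $g:\mathbb R^d\to\mathbb R$ is a *$(\sigma,\zeta,r)$-estimator* if there are scales $s(\mu)$, equal to $\sigma$ on fast vectors and lying in $[1,2]$ on slow vectors, such that the following hold for every $\mu\in H$ and $G\sim N(\mu,I)$.

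1. The law of $(g(G)-t(\mu))/s(\mu)$ is within Kolmogorov distance $\zeta$ of $\Phi$.
2. With probability at least $1-\zeta$, we have $|g(x)-g(G)|\le\zeta\sigma$ whenever $\|x-G\|_\infty\le r$.

Condition (2) holds for some $r>0$ whenever $g$ is continuous almost everywhere.

**Lemma A.6.** For any $\kappa,\zeta\in(0,1]$, there are $r>0$ and a $(0,\kappa)$-confusable experiment that has a $(\sigma,\zeta,r)$-estimator for every $\sigma\le\zeta/2$.

*Proof.* Choose $b$ with $2^{-b}\le\min(\kappa,\zeta)/8$. Use $b$ independent parity blocks with $u=\kappa/(2b)$, choosing their parameter $\gamma$ so small that $b\sqrt{e_u}\le\min(\kappa,\zeta)/2$. Add a coordinate $x_0$ of mean zero. The slow and fast priors are the products of the corresponding block priors. Their mixtures at $\rho=1$ are within distance $\kappa$.

Give a fast vector with block parities $v\in\{0,1\}^b$ the target
$$t(v)=\Phi^{-1}\Big(2^{-b-1}+\sum_iv_i2^{-i}\Big).$$
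For uniform $v$, its law is within Kolmogorov distance $2^{-b-1}$ of $\Phi$. Hence $\pi^1(|t|<\kappa/2)\le\kappa$.

Let $\hat v(x)$ be the observed block parities, and set $g(x)=t(\hat v(x))+\sigma x_0$. Under a fast vector, $\hat v=v$ except with probability $\zeta/2$. Under a slow vector, $\hat v$ is uniform, so $g(G)$ is within distance $2^{-b-1}$ of $N(0,1+\sigma^2)$, which is within distance $\sigma$ of $\Phi$. This proves condition (1), with slow scale $1$.

Finally, choose $r\le\zeta$ so that, under every $\mu$, $\hat v$ is constant within distance $r$ of $G$ with probability at least $1-\zeta$. This choice does not depend on $\sigma$. ∎

In the next lemma, it is essential that $\sigma$ does not depend on $\zeta$.

**Lemma A.7.** For every $\kappa\in(0,1)$ there is $C\ge2$ with the following property. For all $\gamma\in(0,C^{-2}]$ and $\zeta\in(0,1]$, some $(\gamma,\kappa)$-confusable experiment has a $(C\sqrt\gamma,\zeta,r)$-estimator for some $r>0$.

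*Proof.*

**Constants.** Let $z_j=z_0+j/4$ for $j\ge0$, with $z_0\ge1$ so large that
$$\sum_{j\ge0}\big(2\Phi(-z_j/4)+e^{-z_j^2/64}\big)\le\kappa/2.\tag{3}$$
Choose $\eta\in(0,1/2]$ such that
$$\min\{2\eta,\ e^{-(j-1)_+^2/4}\}\le2^{-j-3}\Phi(-z_j)\qquad\text{for all }j\ge0.\tag{4}$$
This is possible because the right side is $e^{-j^2/32-O(j)}$, so only finitely many $j$ constrain $\eta$.

Let $V$ be a standard normal conditioned on $[-a,a]$, with $a$ so large that its density satisfies $\varphi_a\le e^{\eta/3}\varphi$. Its quantile function $F^{-1}$ is Lipschitz with constant $L=1/\varphi(a)$. Choose $c_0\in(0,\kappa/2]$ with $ac_0+c_0^2/2\le\eta/3$.

All these constants depend only on $\kappa$. Write $\sigma=C\sqrt\gamma\le1$. The lower bounds on $C$ imposed below also depend only on $\kappa$.

**Parity blocks.** Let $b$ be the least integer with $L2^{-b}\le c_0\sigma$. The labels are $*$, for slow vectors, and $v\in\{0,1\}^b$, for fast vectors with block parities $v$. Their number is $N\le3L/(c_0\sigma)$. Put
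$$t(*)=0,\quad s(*)=\sqrt{1+\sigma^2},\qquad t(v)=F^{-1}\Big(\sum_iv_i2^{-i}\Big),\quad s(v)=\sigma.$$
Let $f_\lambda$ be the density of $N(t(\lambda),s(\lambda)^2)$. Our goal is an output with density close to $f_\lambda$ under label $\lambda$.

Use $b$ parity blocks with $u_i=\kappa2^{-i-2}$. With $y_i=2^{-i}/\sigma$, their error bounds are $e_{u_i}=\exp(-\kappa^2C^2y_i^2/128)$. The numbers $y_b,y_{b-1},\dots$ double at each step, and $y_b>c_0/(2L)$. For large $C$ we therefore have
$$\sum_i\sqrt{e_{u_i}}\le\kappa/4,\qquad\sum_ie_{u_i}\,e^{(a+2Ly_i)^2/2}\le\eta/3.\tag{5}$$

**A preliminary estimate.** Let $Y=t(\hat v)+\sigma V$, where $\hat v$ lists the observed parities and $V$ is independent of them. Its density $\nu_\lambda$ depends on the mean vector only through the label. We claim that
$$\nu_\lambda\le e^\eta f_\lambda.\tag{6}$$

Under $*$, $\hat v$ is uniform. We can couple $t(\hat v)$ within distance $c_0\sigma$ of a variable $V'$ with density $\varphi_a$. Since $\varphi_a(x)\le e^{2\eta/3}\varphi(x')$ whenever $|x-x'|\le c_0$,
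$$\nu_*(y)\le e^{2\eta/3}\,\mathbb E\big[\sigma^{-1}\varphi((y-V')/\sigma)\big]\le e^\eta f_*(y).$$
The same coupling and $\varphi_a\le1/2$ show that a uniform $v$ has $|t(v)|<\kappa/2$ with probability at most $\kappa$.

Under $v$, the event $\hat v=v$ contributes at most $e^{\eta/3}f_v$ to the density. If the first incorrect bit is bit $i$, then $|Y-t(v)|\le(a+2Ly_i)\sigma$, and the conditional density of $Y$ is at most $e^{\eta/3}\varphi(0)/\sigma$. This event contributes at most $e^{\eta/3}e_{u_i}e^{(a+2Ly_i)^2/2}f_v$. Summing and using (5) proves (6).

**The residual.** Put $\psi_\lambda=f_\lambda-e^{-2\eta}\nu_\lambda$. By (6),
$$\tfrac\eta2f_\lambda\le\psi_\lambda\le f_\lambda,\qquad\int\psi_\lambda=1-e^{-2\eta}\le2\eta.$$
Let $E_0=[-a,a]$ and $E_j=\{y:a+j-1<|y|\le a+j\}$ for $j\ge1$. Since $|t(\lambda)|\le a$ and $\sigma\le s(\lambda)\le\sqrt2$, the normal tail bound and (4) give
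$$\int_{E_j}\psi_\lambda\le2^{-j-3}\Phi(-z_j).\tag{7}$$
On $E_j$ we also have
$$\tfrac\eta8\,e^{-(2a+j)^2/(2\sigma^2)}\le\psi_\lambda\le1/\sigma.\tag{8}$$

**Hint blocks.** Add hint blocks with parameters $z_0,\dots,z_J$, where $J$ is chosen last. Given the label $\lambda$, draw their means independently from their priors $\pi_\lambda$. For large $C$ and all $j\ge0$,
$$\frac N\sigma\,e^{-z_j^2/(32\gamma)}\le\frac\eta{16}\,\Phi(-z_j)\,e^{-(2a+j)^2/(2\sigma^2)}.\tag{9}$$
Indeed, $z_j^2/(32\gamma)\ge C^2(1+j)^2/(512\sigma^2)$, while the logarithm of every other factor is $O_\kappa((1+j)^2/\sigma^2)$ in absolute value. In particular, Lemma A.4 applies, and its probabilities satisfy $q_j-q'_j\ge\Phi(-z_j)/4$.

The resulting experiment is $(\gamma,\kappa)$-confusable. By (3), changing the label of every hint block to $*$ moves the fast mixture by at most $\kappa/2$ in total variation. By Lemma A.3 and (5), changing the parity blocks to their slow versions then moves it by at most $\sum_i(u_i+\sqrt{e_{u_i}})\le\kappa/2$. The condition on $|t|$ was checked above.

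**Supplying the residual.** Define functions supported on $E_j$ by
$$\chi_{j,\lambda}=\frac{\mathbf 1_{E_j}}{q_j-q'_j}\left(\psi_\lambda-\frac{q'_j}{q_j+(N-1)q'_j}\sum_{\lambda'}\psi_{\lambda'}\right).$$
They are nonnegative by (8) and (9), and $\int\chi_{j,\lambda}\le2^{-j-1}$ by (7). Direct substitution gives
$$q_j\chi_{j,\lambda}+q'_j\sum_{\lambda'\ne\lambda}\chi_{j,\lambda'}=\psi_\lambda\mathbf 1_{E_j}.\tag{10}$$

The estimator first draws $j\ge0$ with probability $2^{-j-1}$. If $j\le J$ and hint block $j$ returns a label $\lambda'$, then with probability $2^{j+1}\int\chi_{j,\lambda'}$ it outputs a draw from the normalized density $\chi_{j,\lambda'}$. In all other cases it outputs $Y$.

For a fixed mean vector, $Y$ is independent of these choices. By (10), the output density under label $\lambda$ is
$$\psi_\lambda\mathbf 1_{\{|y|\le a+J\}}+\Big(1-\int_{|y|\le a+J}\psi_\lambda\Big)\nu_\lambda.$$
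As $J\to\infty$, this converges in $L^1$ to $\psi_\lambda+e^{-2\eta}\nu_\lambda=f_\lambda$. A finite $J$ therefore gives condition (1) of Definition A.5.

Generate all auxiliary randomness from finitely many additional coordinates of mean zero, using $\Phi$ and quantile functions. The output is then a deterministic function $g$ that is continuous almost everywhere. This gives condition (2). ∎

### A.5 Proofs of Theorems 4.1 and 4.3

We combine the experiments in the manner of individual minimax lower bounds [1]. The final step, which forces an interval to cover two targets, follows Low [9]. Put $\kappa=(1-2\alpha-p)/5$. For Theorem 4.3, set $\gamma_n\equiv\gamma$.

**Levels.** For each $k\ge1$, take an experiment $(H_k,\pi_k^0,\pi_k^1,t_k)$ with $\zeta=1/k$. Use Lemma A.6 for Theorem 4.1 and Lemma A.7 for Theorem 4.3. Denote its dimension by $d_k$ and its radius by $r_k$.

Starting from $\Delta_0=\sigma_0=1$ and $n_0=0$, make the following choices in order.

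1. Choose $\Delta_k>0$ with
$$\Delta_k(2+\max|t_k|)\le2^{-k}\Delta_{k-1}\sigma_{k-1}.\tag{11}$$
2. Choose $n_k$ large, as specified below, with $m_k:=\lfloor(1-\gamma_{n_k})n_k\rfloor>n_{k-1}$.
3. For Theorem 4.1, set $\sigma_k=1/(\Delta_k\sqrt{m_k})$; we take $n_k$ large enough that $\sigma_k\le1/(2k)$ and $w_{n_k}\le\kappa\Delta_k/2$. For Theorem 4.3, set $\sigma_k=C\sqrt\gamma$; we take $n_k$ large enough that $\Delta_k\sigma_k\sqrt{m_k}\ge1$.

Let $g_k$ be the corresponding $(\sigma_k,1/k,r_k)$-estimator, with scales $s_k$. There is no circularity, because the experiment and the radius in Lemma A.6 do not depend on $\sigma$.

**The model.** A record has two blocks in $\{\pm1\}^{d_k}$ for each $k$. For $\boldsymbol\mu=(\mu_k)\in\prod_kH_k$, let all coordinates be independent under $P_{\boldsymbol\mu}$. The first block at level $k$ has mean $\mu_k/\sqrt{m_k}$, which lies in $(-1,1)^{d_k}$ for large $n_k$. The second has mean zero. Define
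$$\theta^*=\sum_k\Delta_kt_k(\mu_k),\qquad\tau_n=\frac1{\Delta_ks_k(\mu_k)}\quad\text{for }m_k\le n<m_{k+1},$$
and $\tau_n=1$ for $n<m_1$. By (11) and the choice of $m_k$, the rate is nondecreasing, tends to infinity, and lies in $[1,\sqrt n]$. Moreover, $|\theta^*|\le1$ and
$$\sum_{j>k}\Delta_j|t_j(\mu_j)|\le2^{-k}\Delta_k\sigma_k.\tag{12}$$

**The statistic and its private version.** Suppose that $m_k\le n<m_{k+1}$. Let $S_j$ and $S'_j$ be the sums, over all records, of the two blocks at level $j$. For $j<k$, let $\hat\mu_j$ be a point of $H_j$ nearest to $\sqrt{m_j}S_j/n$. Put
$$X=\frac{\sqrt{m_k}}nS_k+\sqrt{\frac{1-m_k/n}n}\,S'_k,\qquad\theta(\boldsymbol\omega)=\sum_{j<k}\Delta_jt_j(\hat\mu_j)+\Delta_kg_k(X),$$
and clip $\theta$ to $[-2,2]$.

The mechanism $\mathcal M$ uses the same formula after adding Laplace noise of scale $4n^{1/4}\sum_{j\le k}d_j$ to each coordinate of $(S_j,S'_j)_{j\le k}$. It is $n^{-1/4}$-DP. For $n<m_1$, both $\theta$ and $\mathcal M$ output zero.

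The coordinates of $X$ are independent, with means $\mu_{k,i}$ and variances $1-\mu_{k,i}^2/n$. Each is a sum of independent terms bounded by $n^{-1/2}$. By the Berry–Esseen theorem, the law of $X$ approaches $N(\mu_k,I)$ as $m_k\to\infty$, uniformly over $n\ge m_k$ and $\mu_k\in H_k$.

With level $k$ and the earlier levels fixed, the Laplace noise changes $X$ by $O_p(n^{-1/4})$. For $j<k$, the vector $\sqrt{m_j}S_j/n$ converges in probability to $\mu_j$, with or without noise.

We may thus take $n_k$ so large that, for all $\boldsymbol\mu$ and $n\ge m_k$, there is a coupling with $G\sim N(\mu_k,I)$ under which the following hold with probability at least $1-1/k$:

- all estimates $\hat\mu_j$ with $j<k$ are correct, with and without noise;
- both $X$ and its noisy version lie within distance $r_k$ of $G$.

By Definition A.5 and (12), with probability at least $1-2/k$, the unclipped versions of $\tau_n(\theta-\theta^*)$ and $\tau_n(\mathcal M-\theta^*)$ are both within $1/k+2^{-k}$ of
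$$\frac{g_k(G)-t_k(\mu_k)}{s_k(\mu_k)}.$$
This variable is within Kolmogorov distance $1/k$ of $\Phi$. Since $|\theta^*|\le1$, clipping has no effect with probability tending to one. The problem is therefore privately normal.

**Indistinguishability at $n_k$.** Consider the first level-$k$ blocks of $n_k$ records, and let $n_k\to\infty$ with the experiment fixed. Then $n_k/m_k\to\rho^2$, where $\rho^2=1$ for Theorem 4.1 and $\rho^2=1/(1-\gamma)\le1+2\gamma$ for Theorem 4.3.

Take likelihood ratios relative to uniform signs. By a Taylor expansion and the central limit theorem, under uniform signs they converge in distribution, jointly over $\mu\in H_k$, to
$$\exp\big(\rho\langle\mu,G_0\rangle-\rho^2\|\mu\|_2^2/2\big),\qquad G_0\sim N(0,I).$$
Their second moments $\prod_i(1+\mu_i^2/m_k)^{n_k}$ are bounded. Hence the total variation distance between the slow and fast mixtures converges to $\mathrm{TV}(\pi_k^0[\rho],\pi_k^1[\rho])\le\kappa$. Our last requirement on $n_k$ is that this distance be at most $2\kappa$.

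**A single hard distribution.** Let $C_n$ be asymptotically valid. Draw the $\mu_k$ independently from $(\pi_k^0+\pi_k^1)/2$. Validity and dominated convergence give
$$\mathbb E_{\boldsymbol\mu}\big(\mathbb P_{\boldsymbol\mu}(\theta^*\notin C_{n_k})-\alpha\big)_+\to0.$$
Each type of $\mu_k$ has prior probability $1/2$. So the miscoverage at $n_k$, conditional on either type, is at most $\alpha+o(1)$.

Let $\theta^\circ_k=\sum_{j\ne k}\Delta_jt_j(\mu_j)$, which equals $\theta^*$ when $\mu_k$ is slow. Given $(\mu_j)_{j\ne k}$, the laws of the data under the two types differ by at most $2\kappa$. Therefore
$$\mathbb P(\theta^\circ_k\notin C_{n_k}\mid\mu_k\text{ fast})\le\alpha+2\kappa+o(1).$$
Given that $\mu_k$ is fast, the interval also contains $\theta^*$ except with probability $\alpha+o(1)$, and $|\theta^*-\theta^\circ_k|\ge\kappa\Delta_k/2$ except with probability $\kappa$. For large $k$, this gives
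$$\mathbb P(|C_{n_k}|\ge\kappa\Delta_k/2\mid\mu_k\text{ fast})\ge1-2\alpha-4\kappa=p+\kappa.$$

It follows that the set
$$\mathcal E_k=\big\{\boldsymbol\mu:\ \mu_k\text{ is fast and }\mathbb P_{\boldsymbol\mu}(|C_{n_k}|\ge\kappa\Delta_k/2)\ge p\big\}$$
has prior probability at least $\kappa/2$ for all large $k$. The set $\limsup_k\mathcal E_k$ then has probability at least $\kappa/2$ as well. Fix $\boldsymbol\mu$ in it. For each of the infinitely many $k$ with $\boldsymbol\mu\in\mathcal E_k$,
$$\tau_{m_k}=\tau_{n_k}=\frac1{\Delta_k\sigma_k}.$$

For Theorem 4.1, this rate equals $\sqrt{m_k}\ge\frac12\sqrt{n_k}$, and $\kappa\Delta_k/2\ge w_{n_k}$. For Theorem 4.3,
$$\frac{\kappa\Delta_k}2=\frac\kappa{2C}\cdot\frac{\gamma^{-1/2}}{\tau_{m_k}},$$
so the claim holds with $c=\kappa/(2C)$ and $\gamma_0=C^{-2}$. ∎
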